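# Multiclass Reduction to the Realizable Setting under Distributional Assumptions

Claude

*Autonomous unpublished manuscript*

## Abstract

Two black-box reductions turn a realizable learner into an agnostic one without changing its output class. The reduction of Hopkins, Kane, Lovett and Mahajan relabels examples. It works under any assumption on the marginal distribution, but its cost grows with the number of labels $K$. The reduction of Hanneke, Meng and Shaeiri deletes examples. It allows infinitely many labels, but it assumes a distribution-free learner. We ask whether the two advantages can be combined.

Under arbitrary noise they cannot, and we characterize the convex dominated families of marginals for which realizable learnability implies agnostic learnability. Under noise conditions they can, and we determine the cost for every noise profile. For example, if $n$ clean examples suffice, then Tsybakov noise with exponent $\alpha$ requires $\Theta(\min\{n^{1/\alpha},\,n\log^{1-\alpha}K\})$ examples in the worst case, at fixed accuracy. The upper bound is attained by a representation preserving reduction that both deletes and relabels.

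## 1. Introduction

Many learning guarantees assume that the marginal distribution of the instances belongs to a known family $\mathcal P$. In binary classification, such assumptions do not disturb the equivalence of realizable and agnostic learnability. Hopkins et al. (2022) proved this by running a realizable learner on all labelings of an unlabeled sample and validating the outputs. If the learner uses $n$ examples and there are $K$ labels, their reduction uses $O(n\log K/\epsilon^2)$ examples.

Hanneke, Meng and Shaeiri (2025) removed the dependence on $K$ by running the learner on all subsets of a labeled sample. Their reduction is also *representation preserving*: it returns one of the outputs of the given learner. However, the subset that matters consists of the examples on which the best concept is correct. Passing to this subset changes the marginal, which is harmless in their distribution-free setting but can violate an assumption $P\in\mathcal P$.

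Each reduction therefore has an advantage that the other lacks, which suggests a question. *When the marginal is restricted and the labels are many, is there a reduction to the realizable setting, and what does it cost?*

The answer depends on the noise. Under arbitrary noise, the distribution-free assumption is essentially necessary. Under Massart noise, neither the marginal nor the number of labels matters. Under Tsybakov noise a reduction always exists, but its optimal cost is superlinear in $n$. For comparison, the cost at fixed accuracy is linear in $n$ whenever $K$ is bounded or the learner is distribution-free.

### 1.1. Overview of the Main Results and Techniques

Consider all problems with $K$ labels, under any family of marginals, for which $n$ clean examples give error $\epsilon/2$ with probability $2/3$. Let $m^\star(n,\epsilon,K)$ be the worst-case number of noisy examples needed for excess risk $\epsilon$ with probability $2/3$.

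**Theorem 1.1** (Noise → Realizable). *Let $\epsilon\le 1/64$, $n\ge 1/\epsilon$ and $2\le K\le\infty$. Then $m^\star(n,\epsilon,K)$ is as follows.*

| Noise model | $m^\star(n,\epsilon,K)$ |
|---|---|
| Agnostic | $\Theta\left(n\log K/\epsilon^2\right)$ |
| Tsybakov, exponent $\alpha\in(0,1)$ | $\Theta\left(\min\left\{n^{1/\alpha},\ n\left(\log K/\epsilon^{2-\alpha}\right)^{1-\alpha}\right\}\right)+\widetilde\Theta\left(n/\epsilon^{2-2\alpha}\right)$ |
| Massart, margin $\Delta\ge\epsilon$ | $\widetilde\Theta\left(n/\Delta^2\right)$ |

*Here $\widetilde\Theta$ hides a factor of at most $\log^2(1/\epsilon)$, and constants depend only on the Tsybakov parameters. The upper bounds are representation preserving. The lower bounds hold for unrestricted learners under any single, known, nonatomic marginal.*

The agnostic upper bound is due to Hopkins et al. (2022), so the first row shows that their bound is optimal for every $K$. All other bounds are special cases of Theorems 4.1 and 6.1, which apply to general noise profiles.

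For $K=\infty$, the first row says that the equivalence of realizable and agnostic learning can fail. Our second result determines when it fails.

**Theorem 1.2** (Agnostic → Realizable). *Let $\mathcal P$ be a convex family of nonatomic marginals dominated by a $\sigma$-finite measure. Realizable learnability under $\mathcal P$ implies agnostic learnability under $\mathcal P$, for all classes with countably many labels, if and only if $\mathcal P$ is dense in total variation in $\{Q:Q\ll\nu\}$ for some probability measure $\nu$. In that case, the algorithm of Hanneke, Meng and Shaeiri is a valid reduction.*

Up to closure, the only permissible assumption of this kind is that certain sets have probability zero. Theorem 7.1 extends the characterization to families with atoms.

The idea behind our reduction is that an exactly distributed clean sample can be assembled from noisy data. Where the correct label appears with probability at least $\gamma_0$, rejection sampling finds the required examples among $O(n/\gamma_0)$ noisy ones. Elsewhere, the labels must be guessed, and each guess multiplies the number of candidates by $K$. The reduction balances these two costs.

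A region of mass $1/n$ cannot be ignored, even when its contribution to the risk is negligible, because its labels may identify the concept. This is the source of the term $n^{1/\alpha}$, and also of our lower bounds.

### 1.2. Organization

Section 2 reviews earlier work, and Section 3 fixes notation. Section 4 gives the reduction, and Section 5 evaluates its cost in the standard noise models. Section 6 proves the lower bounds. Section 7 treats arbitrary noise, and Section 8 concludes.

## 2. Related Work

**Distributional Assumptions.** Benedek and Itai (1991) characterized binary learnability under a fixed marginal. Hopkins et al. (2022) treated arbitrary families of marginals. They also combine subsampling with relabeling, for example for malicious noise, but they enumerate the labels of all retained examples. Marginal-nonuniform learning (Devale et al., 2026) is a different model, in which the bounds may depend on the marginal.

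**Multiclass Classification.** Distribution-free learnability is characterized by the DS dimension (Brukhim et al., 2022). See Cohen et al. (2025) and Pabbaraju (2026) for the rates. David et al. (2016) gave an agnostic to realizable reduction based on boosting, which also changes the marginal. Hanneke, Meng and Shaeiri (2025) gave distribution-free reductions for the noise models of Tsybakov (2004) and Massart and Nédélec (2006).

**Techniques.** Encoding a concept in its labels is a known device (Bartlett et al., 1996; Daniely et al., 2011), which Hopkins et al. use to separate realizable from agnostic learning for nonbinary losses. Ben-David et al. (2023) defeat distribution learners by removing a small identifying region. Our lower bounds are quantitative versions of these ideas. Our upper bound uses rejection sampling (see Block and Polyanskiy, 2023, for its role in learning) and the standard localized use of Bernstein's inequality.

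## 3. Preliminaries

### 3.1. Notations

An instance consists of a standard Borel space $\mathcal X$, a countable label set $\mathcal Y$ of size $K$, a concept class $\mathcal C$, a hypothesis class $\mathcal H$, and a family $\mathcal P$ of distributions on $\mathcal X$. A learner $\mathbf A$ maps every labeled sample, realizable or not, to a member of $\mathcal H$. We make the usual measurability assumptions. Logarithms are natural, $1/0=\infty$, and $0\cdot\infty=0$.

We write $P_c$ for the law of $(x,c(x))$ with $x\sim P$, and $L_D(h)=D(h(x)\ne y)$. Given a distribution $D$ with marginal $P$ and a concept $c$, put

$$p(x)=D(c(x)\mid x),\qquad \mu(x)=p(x)-\max_{y\ne c(x)}D(y\mid x),$$

$$\operatorname{er}(h)=P(h\ne c),\qquad \mathcal E(h)=L_D(h)-L_D(c).$$

Note that $p\ge\mu$.

### 3.2. Definitions

**Definition 3.1** (Learning under $\mathcal P$). The realizable sample complexity $\mathcal M^{\rm RE}(\epsilon,\delta)$ is the least $n\ge1$ for which some learner, given $S\sim P_c^n$, achieves $\operatorname{er}(\mathbf A(S))\le\epsilon$ with probability at least $1-\delta$, for all $P\in\mathcal P$ and $c\in\mathcal C$. Agnostic learning requires $L_D(\mathbf A(S))\le\inf_{c\in\mathcal C}L_D(c)+\epsilon$ with the same probability, for every $D$ with marginal in $\mathcal P$. Learnability means that the sample complexity is finite for all $\epsilon$ and $\delta$.

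**Definition 3.2** (Noise Profile). A profile is a continuous nondecreasing function $\gamma:[0,1]\to[0,1]$. A distribution $D$ with marginal $P\in\mathcal P$ has profile $\gamma$ if, for some $c\in\mathcal C$, we have $\mu\ge0$ almost surely and

$$P\big(\mu(x)<\gamma(w)\big)\le w\qquad\text{for all }w\in[0,1].$$

Massart noise is the profile $\gamma\equiv\Delta$. The Tsybakov condition $P(\mu\le t)\le a\,t^{\alpha/(1-\alpha)}$, with $a\ge1$, is the profile $\gamma(w)=(w/a)^{(1-\alpha)/\alpha}$. The profile $\gamma\equiv0$ only requires that $\mathcal C$ contain a Bayes classifier.

The *effective margin* $g=g(\epsilon)$ is the smallest $t\in[\epsilon,1]$ with $t\ge\gamma(\epsilon/t)$. By continuity, either $g=\epsilon$ or $g=\gamma(\epsilon/g)$. In both cases,

$$\gamma(\epsilon/g)\le g\qquad\text{and}\qquad P(\mu<g)\le\epsilon/g. \tag{1}$$

Since $\mathcal E(h)\ge\int_{\{h\ne c\}}\mu\,dP$, every predictor satisfies

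$$0\le \mathcal E(h)\le\operatorname{er}(h)\le\frac{\epsilon+\mathcal E(h)}{g}. \tag{2}$$

Our bounds are stated in terms of

$$\Phi(n,\epsilon,K)=\min_{s\in\{0,\dots,n\}}\left\{\frac{n}{\gamma((s+1)/n)}+\frac{s\log K}{g\epsilon}\right\}, \tag{3}$$

where $\gamma(w)=\infty$ for $w>1$. The integer $s$ is the number of labels that the reduction guesses.

## 4. Reduction

**Theorem 4.1** (Noise → Realizable). *Let $\gamma$ be a profile, $\epsilon,\delta\in(0,1/2]$ and $n\ge g/\epsilon$, with $\Phi(16n,\epsilon,K)<\infty$. Suppose that $\mathbf A$ achieves realizable error $\epsilon/2$ under $\mathcal P$ with probability $2/3$ from $n$ examples. For every distribution with profile $\gamma$, Algorithm 1 returns an output of $\mathbf A$ whose excess risk is at most $\epsilon$ with probability $1-\delta$. It uses*

$$O\left(\Phi(16n,\epsilon,K)\log\frac1\delta+\frac n{g^2}\log\frac1\epsilon\,\log\frac1{\epsilon\delta}\right)$$

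*examples, where the constant is universal.*

### 4.1. The Algorithm

A *patch* is a map $\pi$ from a subset of $\{1,\dots,n\}$ to $\mathcal X\times\mathcal Y$. Its size is the size of its domain. For a sample $S$ of length $n$, let $S[\pi]$ be the result of overwriting those positions with the values of $\pi$. A patch is *copied from* a sample $V$ if its values, read in order, form a subsequence of $V$.

Let $s$ attain the minimum in $\Phi(16n,\epsilon,K)$. In particular, $s=0$ if $K=\infty$. Set

$$\gamma_0=\gamma\left(\tfrac{s+1}{16n}\right),\quad J=\lceil\log_2(1/\epsilon)\rceil,\quad \epsilon_j=2^{J-j}\epsilon,\quad r_j=\min\{1,80\epsilon_j/g\},$$

$$m_0=n+\lceil16n/\gamma_0\rceil,\quad m_1=\lceil32n/g\rceil,\quad R_0=\lceil4\log(2/\delta)\rceil,\quad R_1=\lceil5\log(4J/\delta)\rceil .$$

Finally, let $t_j=\lceil140\log(8JN_j/\delta)/(g\epsilon_j)\rceil$, where

$$\log N_j=\log(R_0R_1)+s\log K+r_Jn\log\frac{e^3m_0}{r_J^3n}+r_jn\log\frac{e^2m_1}{r_j^2n}. \tag{4}$$

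> **Algorithm 1.** Every draw uses fresh examples.
>
> 1. Start with an empty set $\Pi$ and repeat $R_0$ times. Draw instances $x_1,\dots,x_n$ and a sample $V$ of size $m_0$. Add to $\Pi$ every union of two patches with disjoint domains, where:
>    - the first is copied from $V$ and has size at most $r_Jn$;
>    - the second has size at most $\min\{s,r_Jn\}$ and has the form $i\mapsto(x_i,y_i)$, for arbitrary labels $y_i$.
> 2. Let $h_0$ be a constant function. For $j=1,\dots,J$:
>    - **(a)** Start with an empty set $\mathcal H_j$ and repeat $R_1$ times. Draw $n$ instances and label them by $h_{j-1}$ to obtain $S$. Draw a sample $V$ of size $m_1$. Add $\mathbf A(S[\pi'][\pi])$ to $\mathcal H_j$ for every $\pi\in\Pi$ and every patch $\pi'$ of size at most $r_jn$ copied from $V$.
>    - **(b)** Let $h_j$ minimize the empirical error over $\mathcal H_j$ on $t_j$ examples.
> 3. Return $h_J$.

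For $0<r\le1$ we have $r^{rm}\sum_{i\le rm}\binom mi\le(1+r)^m$. Hence $\sum_{i\le k}\binom mi\le(em/k)^k$ for every real $k\in(0,m]$. Applying this to the domains of the three patches and to the two subsequences gives $|\mathcal H_j|\le N_j$.

### 4.2. Analysis

Fix $D$, its marginal $P$, and the concept $c$ from Definition 3.2. Let $G=\{p\ge g\}$ if this set has mass at least $1/2$, and let $G=\emptyset$ otherwise. In either case, (1) gives

$$P(\mathcal X\setminus G)\le2\epsilon/g. \tag{5}$$

Say that $\mathbf A$ *succeeds* on an input if its output $h$ has $\operatorname{er}(h)\le\epsilon/2$. If $G\neq\emptyset$, call a patch $\pi$ *good* if $\mathbf A$ succeeds on $S[\pi]$ with probability at least $1/3$ over $S\sim P(\cdot\mid G)_c^n$. If $G=\emptyset$, call $\pi$ good if it has size $n$ and $\mathbf A$ succeeds on its sequence of values.

Step 1 finds a good patch, which supplies the part of the input outside $G$. This part is expensive, so it is reused in every round of Step 2. Both steps rely on the following lemma, whose sampling procedure appears only in the analysis.

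**Lemma 4.2.** *Let $F\subseteq\mathcal X$, and let $\lambda$ be a measure of total mass $P(F)$ with $d\lambda/dP\le\kappa p$. Draw $x_1,\dots,x_n$ from $P$, and an independent infinite i.i.d. stream from $D$. One can select a subsequence of the stream, with one example for each $i$ such that $x_i\in F$, so that:*

1. *given $x_1,\dots,x_n$, the selected examples are independent with law $(\lambda/P(F))_c$;*
2. *the expected length of the stream used is at most $\kappa n$.*

*Proof.* Assume $P(F)>0$, since otherwise nothing is selected. Accept an example $(x,y)$ with probability $\frac{d\lambda}{dP}(x)/(\kappa p(x))$ if $y=c(x)$, and reject it otherwise. The probability that an example is accepted and has its instance in a set $U$ is $\lambda(U)/\kappa$. Thus accepted examples have the stated law, and each takes $\kappa/P(F)$ draws on average. The number required is independent of the stream and has mean $nP(F)$. ∎

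**Lemma 4.3.** *With probability at least $1-\delta/2$, the set $\Pi$ contains a good patch.*

*Proof.* Consider one repetition of Step 1, and view $V$ as the beginning of an infinite stream. Apply Lemma 4.2 with $F=\{x\notin G:p(x)\ge\gamma_0\}$, with $\lambda$ the restriction of $P$ to $F$, and with $\kappa=1/\gamma_0$.

Define a patch $\pi^*$ on $I=\{i:x_i\notin G\}$. If $x_i\in F$, let $\pi^*(i)$ be the selected example. For the remaining $i\in I$, let $\pi^*(i)=(x_i,c(x_i))$.

Filling the positions outside $I$ with independent draws from $P(\cdot\mid G)_c$ gives a sample with law exactly $P_c^n$. Indeed, we have only resampled the instances in $F$ from $P(\cdot\mid F)$ and those in $G$ from $P(\cdot\mid G)$. The conditional failure probability of $\mathbf A$ given $\pi^*$ therefore has mean at most $1/3$. By Markov's inequality, $\pi^*$ is good with probability at least $1/2$.

The patch $\pi^*$ belongs to $\Pi$ unless one of the following occurs. Each event has probability at most $1/16$ by Markov's inequality.

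- We have $|I|>r_Jn$. This is impossible if $r_J=1$, and $\mathbb E|I|\le2n\epsilon/g$ by (5).
- At least $s+1$ instances have $p(x_i)<\gamma_0$. Their expected number is at most $nP(\mu<\gamma_0)\le(s+1)/16$.
- The selection uses more than $m_0$ examples. Its expected length is at most $n/\gamma_0$.

Each repetition thus contributes a good patch with probability at least $5/16$, and $(11/16)^{R_0}\le\delta/2$. ∎

**Lemma 4.4.** *Condition on everything before round $j$. If $\Pi$ contains a good patch and $\mathcal E(h_{j-1})\le\epsilon_{j-1}$, then $\mathcal E(h_j)\le\epsilon_j$ with probability at least $1-\delta/(2J)$.*

*Proof.* Fix a good $\pi\in\Pi$. We first show that, with probability at least $1-\delta/(4J)$, some $h^\circ\in\mathcal H_j$ has $\operatorname{er}(h^\circ)\le\epsilon/2$. This is immediate if $G=\emptyset$. Otherwise, put

$$G'=G\cap\{h_{j-1}=c\},\qquad F=\mathcal X\setminus G',\qquad \lambda=P(\cdot\mid G)-P(\,\cdot\cap G').$$

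The measure $\lambda$ is nonnegative and has mass $P(F)$. Its density is at most $2\cdot\mathbf 1_G\le(2/g)p$.

In one repetition of Step 2(a), apply Lemma 4.2 with $\kappa=2/g$, and let $\pi'$ be the resulting patch. The positions that it leaves unchanged are labeled correctly. Hence $S[\pi']\sim P(\cdot\mid G)_c^n$, and $\mathbf A$ succeeds on $S[\pi'][\pi]$ with probability at least $1/3$.

By (2) and (5),

$$P(F)\le\frac{2\epsilon}{g}+\frac{\epsilon+2\epsilon_j}{g}\le\frac{5\epsilon_j}{g}.$$

So $\pi'$ has size greater than $r_jn$ with probability at most $1/16$. It uses more than $m_1$ stream examples with probability at most $1/16$. The repetition therefore produces a suitable $h^\circ$ with probability at least $1/3-1/8>1/5$, and $(4/5)^{R_1}\le\delta/(4J)$.

Now fix $\mathcal H_j$. For $h\in\mathcal H_j$, let $\widehat{\mathcal E}(h)$ be the average of $\mathbf 1[h(x)\ne y]-\mathbf 1[c(x)\ne y]$ over the sample in Step 2(b), and let $u=\mathcal E(h)+\epsilon_j$. Each summand lies in $[-1,1]$ and has second moment at most $\operatorname{er}(h)\le u/g$. Bernstein's inequality gives

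$$\Pr\left[|\widehat{\mathcal E}(h)-\mathcal E(h)|>\frac u8\right]\le2\exp\left(-\frac{t_ju^2/64}{2u/g+u/6}\right)\le2\exp\left(-\frac{t_jg\epsilon_j}{140}\right)\le\frac{\delta}{4JN_j}.$$

With probability at least $1-\delta/(4J)$, no member of $\mathcal H_j$ deviates this much. In that case,

$$\frac78\mathcal E(h_j)-\frac{\epsilon_j}8\le\widehat{\mathcal E}(h_j)\le\widehat{\mathcal E}(h^\circ)\le\frac98\cdot\frac{\epsilon_j}2+\frac{\epsilon_j}8,$$

so $\mathcal E(h_j)\le\frac{13}{14}\epsilon_j$. ∎

*Proof of Theorem 4.1.* We have $\mathcal E(h_0)\le1\le\epsilon_0$. By Lemmas 4.3 and 4.4, $\mathcal E(h_J)\le\epsilon$ with probability at least $1-\delta$.

Steps 1 and 2(a) use $R_0(n+m_0)+JR_1(n+m_1)$ examples. For Step 2(b), use (4) together with $\epsilon\le r_j\le80\epsilon_j/g$, $m_1\le33n/\epsilon$ and $\sum_j1/\epsilon_j\le2/\epsilon$. This gives

$$\sum_{j=1}^Jt_j=O\left(\frac{s\log K+\log(J/\delta)}{g\epsilon}+\frac n{g^2}\log\frac{m_0}n+\frac{nJ}{g^2}\log\frac1\epsilon\right).$$

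Since $\log z\le z$ and $g\ge\epsilon$,

$$\frac n{g^2}\log\frac{m_0}n=\frac n{g^2}\left(\log\frac{m_0g^2}n+2\log\frac1g\right)\le m_0+\frac{2n}{g^2}\log\frac1\epsilon .$$

The stated bound follows from $m_0+s\log K/(g\epsilon)\le\Phi(16n,\epsilon,K)+n+1$ and $1/(g\epsilon)\le n/g^2$. ∎

## 5. Noise Models

We evaluate $\Phi$ through a dual expression, which the lower bound also uses. Write $a_s=n/\gamma(s/n)$ and $b_s=s\log K/(g\epsilon)$, and put

$$v=\max_{1\le s\le n}\min\{a_s,b_s\}.$$

**Lemma 5.1.** *We have $v\le\Phi(n,\epsilon,K)\le2v$.*

*Proof.* By definition, $\Phi=\min_{0\le s\le n}(a_{s+1}+b_s)$. The sequence $a_s$ is nonincreasing, the sequence $b_s$ is nondecreasing, and $a_{n+1}=b_0=0$. For any $s$ and $s'$, either $b_s\ge b_{s'}$ or $a_{s+1}\ge a_{s'}$, so $\Phi\ge v$.

For the other direction, let $s\le n$ be the largest index with $b_s\le v$. Either $s=n$ or $b_{s+1}>v$. In both cases $a_{s+1}\le v$, so $\Phi\le2v$. ∎

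**Corollary 5.2.** *Let $\epsilon\le1/2$.*

1. *For $\gamma\equiv0$, we have $g=\epsilon$ and $\Phi=n\log K/\epsilon^2$.*
2. *For Massart noise, we have $g=\max\{\epsilon,\Delta\}$ and $\Phi\le n/\Delta$.*
3. *For Tsybakov noise, we have $g=\Theta(\epsilon^{1-\alpha})$ and*
$$\Phi=\Theta\left(\min\left\{n^{1/\alpha},\ n\left(\log K/\epsilon^{2-\alpha}\right)^{1-\alpha}\right\}\right).$$

*Proof.* In the first case, every $s<n$ gives an infinite value in (3). In the second case, take $s=0$.

In the third case, $g=\max\{\epsilon,(\epsilon/a)^{1-\alpha}\}$. Put $B=\log K/\epsilon^{2-\alpha}\ge1$. Up to constant factors, $a_s=n(n/s)^{(1-\alpha)/\alpha}$ and $b_s=sB$. These expressions cross at $s_*=nB^{-\alpha}\le n$. If $s_*\ge1$, then $v=\Theta(nB^{1-\alpha})$. Otherwise $v=\Theta(a_1)=\Theta(n^{1/\alpha})$. Finally, $s_*\ge1$ holds exactly when $nB^{1-\alpha}\le n^{1/\alpha}$. ∎

The choice $s=0$ guesses no labels, as in the reduction by deletion. The choice $s=n$ guesses all of them, as in the reduction by relabeling. Under Tsybakov noise with $K=n$ and fixed $\epsilon$, these choices cost order $n^{1/\alpha}$ and $n\log n$. The best choice costs only order $n\log^{1-\alpha}n$.

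## 6. Lower Bound

**Theorem 6.1.** *Let $\gamma$ be a profile, $\epsilon\le1/2$, $n\ge g/\epsilon$ and $2\le K\le\infty$. For every nonatomic $P$, there is a class $\mathcal C$ with $K$ labels such that, under $\mathcal P=\{P\}$:*

1. *$12n$ clean examples identify the target concept with probability at least $2/3$;*
2. *any learner that achieves excess risk $\epsilon/32$ with probability $2/3$ on all distributions with profile $\gamma$ needs at least*
$$\frac1{288}\max\left\{\Phi(n,\epsilon,K),\ \frac n{g^2}\right\}$$
*examples, even if it is randomized and improper.*

We use a standard information inequality.

**Lemma 6.2.** *Let $\sigma$ be uniform on $\{0,1\}^d$. Given $\sigma$, let $S$ consist of $m$ i.i.d. examples, each having mutual information at most $\eta$ with $\sigma$. If an estimator based on $S$ gets at most $d/8$ bits wrong with probability at least $2/3$, then $m\ge d/(72\eta)$.*

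*Proof.* The expected fraction of wrong bits is at most $\frac18+\frac78\cdot\frac13=\frac5{12}$. By Pinsker's inequality, bit $i$ is wrong with probability at least $\frac12-\sqrt{I(\sigma_i;S)/2}$. Independence gives $\sum_iI(\sigma_i;S)\le I(\sigma;S)\le m\eta$. By concavity, $\sqrt{m\eta/(2d)}\ge1/12$. ∎

*Proof of Theorem 6.1.* We construct one class for each term and take the harder one.

**The term $\Phi$.** Suppose first that $K<\infty$. Fix $1\le s\le n$, and put $k=\lfloor\log_2K\rfloor$, $q=2^k$ and $d=sk$. Identify $q$ of the labels with the field $\mathbb F_q$, and identify $\mathbb F_q^s$ with $\{0,1\}^d$.

Choose disjoint sets $U$ and $W$ with

$$P(U)=\frac s{2n},\qquad P(W)=\frac\epsilon{2g}.$$

Split $U$ into cells $U_z$ of equal mass, indexed by $z\in\mathbb F_q^s$. Split $W$ into cells $W_1,\dots,W_d$ of equal mass. For $\sigma\in\mathbb F_q^s$, let $c_\sigma$ equal $\langle z,\sigma\rangle$ on $U_z$, the $i$-th bit of $\sigma$ on $W_i$, and $0$ elsewhere.

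Each clean example in $U$ gives a uniformly random linear equation for $\sigma$. Until the equations have full rank, each new example increases the rank with probability at least $P(U)/2$. The expected number of examples needed is at most $2s/P(U)=4n$. Markov's inequality gives the first assertion.

Now let $t=\gamma(s/n)$, and generate noisy labels as follows.

- On $U$, give the correct label with probability $t$, and a uniform element of $\mathbb F_q$ otherwise.
- On $W$, give the correct bit with probability $(1+g)/2$, and the other bit otherwise.
- Elsewhere, give the label $0$.

The margins on these three sets are $t$, $g$ and $1$. If $t<\gamma(w)$, then $w>s/n$, so $P(U)\le w/2$. If $g<\gamma(w)$, then (1) gives $w>\epsilon/g$, so $P(W)\le w/2$. The distribution therefore has profile $\gamma$.

Let $\sigma$ be uniform. A label on $U$ is a randomized function of the output of an erasure channel, so it carries at most $t\log q\le tk$ nats about $\sigma$. A label on $W$ carries at most $g^2$ nats, since its law has $\chi^2$-divergence $g^2$ from a fair bit. Thus we may take

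$$\eta=\frac{dt}{2n}+\frac{g\epsilon}2 .$$

Given a hypothesis $h$, estimate bit $i$ as $1$ exactly when $h=1$ on more than half of $W_i$. Each wrong bit contributes at least $gP(W_i)/2=\epsilon/(4d)$ to the excess risk. So excess risk at most $\epsilon/32$ implies at most $d/8$ wrong bits. By Lemma 6.2 and $k\ge\frac12\log K$,

$$m\ge\frac1{72}\min\left\{\frac nt,\frac{sk}{g\epsilon}\right\}\ge\frac1{144}\min\{a_s,b_s\}. \tag{6}$$

Choosing the best $s$ and applying Lemma 5.1 gives $m\ge\Phi/288$.

If $K=\infty$, take $s=1$ and form the union of these classes over all $k$. Use the same sets $U$ and $W$ for all $k$, and tag the labels on $U$ with $k$. The first clean example in $U$ reveals $k$, so the first assertion still holds. The first inequality in (6) now holds for every $k$. It gives $m\ge a_1/72=\Phi/72$, including when this value is infinite.

**The term $n/g^2$.** Let $d=\lfloor n\epsilon/g\rfloor$, so that $d\ge\max\{1,n\epsilon/(2g)\}$. Split a set $W$ of mass $\epsilon/g$ into equal cells indexed by $z\in\mathbb F_2^d$. Let $c_\sigma=\langle z,\sigma\rangle$ on cell $z$, and let $c_\sigma=0$ outside $W$. As above, $\sigma$ is identified after at most $2dg/\epsilon\le2n$ clean examples in expectation.

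Flip the labels on $W$ with probability $(1-g)/2$. By (1), this distribution has profile $\gamma$, and we may take $\eta=g\epsilon$. A hypothesis with excess risk at most $\epsilon/32$ disagrees with $c_\sigma$ on at most $1/32$ of $W$. Distinct concepts disagree on half of $W$, so such a hypothesis determines $\sigma$. Lemma 6.2 gives $m\ge d/(72g\epsilon)\ge n/(144g^2)$. ∎

*Proof of Theorem 1.1.* For the lower bounds, apply Theorem 6.1 with $\lfloor n/12\rfloor$ in place of $n$ and $32\epsilon$ in place of $\epsilon$. This is allowed because $\lfloor n/12\rfloor\ge1/(32\epsilon)$. Then apply Corollary 5.2, using $\gamma\equiv0$ for the agnostic row.

The Massart and Tsybakov upper bounds follow from Theorem 4.1 and Corollary 5.2. For the agnostic upper bound, follow Hopkins et al. (2022) and run $\mathbf A$ on all labelings of two independent unlabeled samples of size $n$. With probability at least $8/9$, one of these at most $2K^n$ outputs is within $\epsilon/2$ of a fixed near-optimal concept. Validation takes $O(n\log K/\epsilon^2)$ examples. ∎

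## 7. Families of Marginals

We now allow arbitrary noise and take $\mathcal Y$ countably infinite. Call a point $x$ *$\rho$-heavy* for $P$ if $P(\{x\})>\rho$.

**Theorem 7.1.** *Let $\mathcal P$ be convex and dominated by a $\sigma$-finite measure. The following are equivalent.*

- **(a)** *With no restriction on the outputs, every class that is realizably learnable under $\mathcal P$ is agnostically learnable under $\mathcal P$.*
- **(b)** *For every $\tau\in(0,1)$ there is $\rho>0$ with the following property. If $P\in\mathcal P$, $P(U)\ge\tau$, and $U$ contains no $\rho$-heavy point, then some $P'\in\mathcal P$ has $P'(U)\ge1-\tau$.*
- **(c)** *For every $\tau\in(0,1)$ there is $\rho>0$ with the following property. If $P\in\mathcal P$, the function $f:\mathcal X\to[0,1]$ vanishes on the $\rho$-heavy points, and $Z=\int f\,dP\ge\tau$, then $fP/Z$ is within total variation distance $\tau$ of a member of $\mathcal P$.*

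Convexity enters through the following lemma.

**Lemma 7.2.** *Let $\mathcal P$ be as above. Suppose that a distribution $Q$ has total variation distance at least $\tau>0$ from every member of $\mathcal P$. Then some set $U$ satisfies $Q(U)\ge\tau/2$ and $P'(U)\le1-\tau/2$ for all $P'\in\mathcal P$.*

*Proof.* Work in $L^1$ of a $\sigma$-finite measure dominating $Q$ and $\mathcal P$. By the Hahn–Banach theorem, there is a function $\psi$ with $|\psi|\le1$ and $\int\psi\,d(P'-Q)\ge2\tau$ for all $P'\in\mathcal P$. Put $\phi=(1+\psi)/2$ and $\beta=\int\phi\,dQ$. Then $\int\phi\,dP'\ge\beta+\tau$, and in particular $\beta+\tau\le1$.

Let $U=\{\phi\le\beta+\tau/2\}$. Markov's inequality gives

$$Q(U)\ge\frac{\tau/2}{\beta+\tau/2}\ge\frac\tau2.$$

For each $P'\in\mathcal P$, we have $\beta+\tau\le\int\phi\,dP'\le\beta+\tau/2+1-P'(U)$, so $P'(U)\le1-\tau/2$. ∎

*Proof of Theorem 7.1.* **(a) implies (b).** Suppose that (b) fails for some $\tau$. For each $j\ge1$, there are $P_j\in\mathcal P$ and a set $U_j$ without $(1/j)$-heavy points such that $P_j(U_j)\ge\tau$, while $P'(U_j)<1-\tau$ for all $P'\in\mathcal P$.

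Split $U_j$ into finitely many cells of $P_j$-mass at most $1/j$. For each assignment $\sigma$ of bits to the cells, let $c_{j,\sigma}$ follow $\sigma$ on $U_j$ and take the label $(j,\sigma)$ elsewhere. Under any member of $\mathcal P$, a clean example names the target with probability at least $\tau$. The class of all $c_{j,\sigma}$ is therefore properly learnable from $\lceil\log(1/\delta)/\tau\rceil$ examples.

Given a learner that uses $m$ examples, choose $j\ge2m/\tau$ and a uniform $\sigma$. Draw $x\sim P_j$. On $U_j$, label it by $c_{j,\sigma}$. Elsewhere, give it the label $(j,\sigma')$ for a fresh uniform $\sigma'$. Then $c_{j,\sigma}$ is a Bayes classifier.

The cells missed by the sample have mass at least $\tau-m/j\ge\tau/2$, and their bits remain uniform given the sample. The expected excess risk is thus at least $\tau/4$. This rules out agnostic learning with $\epsilon=\delta=\tau/10$.

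**(b) implies (c).** Take the $\rho$ given by (b) for $\tau^2/4$. If $Q=fP/Z$ violates (c), let $U$ be the set from Lemma 7.2, intersected with $\{f>0\}$. It contains no $\rho$-heavy point, and $P(U)\ge ZQ(U)\ge\tau^2/2$. By (b), some $P'\in\mathcal P$ has $P'(U)\ge1-\tau^2/4>1-\tau/2$. This is a contradiction.

**(c) implies (a).** Fix $\epsilon$ and $\delta$, and let $\mathbf A$ attain $n=\mathcal M^{\rm RE}(\epsilon/8,\delta/8)$. Put $\tau=\min\{\epsilon/8,\delta/(8n)\}$, and take $\rho$ from (c).

Draw a sample $V$ of length at least $n$. A candidate is an output of $\mathbf A$ on a length-$n$ subsequence of $V$, modified to agree with a subset of $V$ having distinct instances. There are at most $4^{|V|}$ candidates.

Fix $D$ with marginal $P\in\mathcal P$, and a concept $c$ whose risk is within $\epsilon/8$ of the optimum. Let $X_0$ be the set of $\rho$-heavy points, so that $|X_0|\le1/\rho$. Put $f=p\,\mathbf 1_{\mathcal X\setminus X_0}$ and $Z=\int f\,dP$. For a value of $|V|$ depending only on $n,\tau,\rho,\delta$, the following both hold with probability at least $1-\delta/4$.

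- The sample contains $(x,c(x))$ for each $x\in X_0$ with $p(x)P(\{x\})\ge\tau\rho$.
- If $Z\ge\tau$, it contains at least $n$ examples outside $X_0$ that agree with $c$.

Suppose $Z\ge\tau$. In an infinite extension of $V$, the first $n$ examples outside $X_0$ that agree with $c$ have law $Q_c^n$, where $Q=fP/Z$. Choose $P'\in\mathcal P$ within distance $\tau$ of $Q$. With probability at least $1-\delta/8-n\tau\ge1-\delta/4$, the output $h$ of $\mathbf A$ on these examples has $P'(h\ne c)\le\epsilon/8$. It then has $Q(h\ne c)\le\epsilon/4$. If instead $Z<\tau$, let $h$ be the output on any length-$n$ subsequence.

Modify $h$ to agree with $c$ on the heavy points in the first item. The resulting candidate $h'$ satisfies

$$L_D(h')-L_D(c)\le D\big(y=c(x)\ne h'(x)\big)\le\epsilon/4+\tau\le3\epsilon/8 .$$

So, with probability at least $1-\delta/2$, some candidate is within $\epsilon/2$ of the optimum. Empirical risk minimization on $O((|V|+\log(2/\delta))/\epsilon^2)$ fresh examples completes the proof. ∎

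*Proof of Theorem 1.2.* Without atoms, condition (b) is the zero-one law

$$\sup_{P\in\mathcal P}P(U)\in\{0,1\}\qquad\text{for every measurable }U. \tag{7}$$

If $\mathcal P$ is dense in $\{Q:Q\ll\nu\}$, then (7) holds, as one sees by taking $Q=\nu(\cdot\mid U)$ when $\nu(U)>0$.

Conversely, assume (7). Every dominated family is dominated by a countable mixture $\nu$ of its own members (Halmos and Savage, 1949). If some $Q\ll\nu$ lay outside the closure of $\mathcal P$, Lemma 7.2 would give a set $U$ with $\nu(U)>0$ and $\sup_{P\in\mathcal P}P(U)<1$. This contradicts (7).

Finally, $X_0$ is empty in the proof that (c) implies (a), so no output needs to be modified. What remains is the algorithm of Hanneke, Meng and Shaeiri, and its output lies in $\mathcal H$. ∎

*Remark 7.3.* The implication from (a) to (b) uses neither convexity nor domination. For example, the equivalence fails for every nonempty family of distributions on $\mathbb R^d$ with uniformly bounded densities.

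The converse does need convexity. The uniform distributions on subintervals of $[0,1]$ satisfy (7), by the Lebesgue density theorem. Split $[0,1]$ into $2j$ equal cells, and let $c_{j,\sigma}$ carry the bits of $\sigma$ on the even cells and the label $(j,\sigma)$ on the odd ones. An interval either gives the odd cells mass at least $1/3$ or meets at most one even cell. Hence the class is learned by returning the named concept if a name appears, and otherwise predicting the first observed label everywhere. The argument above shows that it is not agnostically learnable under the uniform distribution on $[0,1]$.

## 8. Conclusion

With infinitely many labels, the equivalence of realizable and agnostic learning depends on being allowed to reweight the marginal. Noise conditions restore a representation preserving reduction for every family of marginals, at a cost governed by the balance between finding correct labels and guessing them.

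Two questions remain. We have not determined the logarithmic factor in $1/\epsilon$ that multiplies $n/g^2$. We also lack a characterization for nonconvex families, where Remark 7.3 shows that the zero-one law is insufficient.
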